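# Instrumental Processes Without Linearity: When Is a Ratio of Integrated Covariances Causal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ratio of integrated covariances with an instrumental process identifies a long-run causal effect when the outcome equation is linear. We ask what the ratio measures when this equation is nonlinear. Under independence, exclusion, and monotonicity, we show that it is causal in all models if and only if the law of the instrument has a property which we call sign preservation. Otherwise it may have the wrong sign, even without confounding. Gaussian processes have this property regardless of the signs of their autocorrelations, and no other innovation law guarantees it for all autoregressions. Binary Markov chains have it if their autocorrelation is at least $-1/2$, and this constant is sharp. An instrument which fires with probability $q$ and then rests for $d$ periods has it exactly when $q\le 1/(d+1)$. We also give a modified ratio which is causal for every instrument, and we show that Hawkes instruments need no modification.

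## 1. Introduction

Instrumental variable (IV) formulas were derived for linear models, but they keep a causal meaning when linearity fails. If a scalar instrument moves the treatment in one direction only, then the IV ratio is an average of causal effects, whatever the distribution of the instrument (Imbens and Angrist, 1994; Angrist et al., 2000). Mogensen (2023) introduces a *process-centric* ratio in which covariances are summed over all leads and lags, and shows that it identifies a normalized effect in time series and in Hawkes processes. These results assume a linear outcome equation with additive confounding. This paper asks whether the process-centric ratio also survives the loss of linearity. The answer depends on the dynamics of the instrument, and we determine this dependence exactly in several model classes.

Other work on instrumental processes identifies an outcome equation which is linear (Thams et al., 2024) or additively confounded (Pennig et al., 2026). Jiang et al. (2023) study point processes with a single random variable as the instrument. The closest results are those of Rambachan and Shephard (2021) and Kolesár and Plagborg-Møller (2025), who interpret projections on a shock as averages of nonlinear effects, and of Carlson and Shephard (2026), who obtain a local effect from one value of the instrument given the past. The effect of a shock includes its effect on later values of the instrument, and this is the source of the difficulty that we study. In a static model, Mogstad et al. (2021) show that negative correlation between instruments can produce negative weights. An instrumental process is an infinite family of instruments, and our thresholds say how much negative dependence it can tolerate. To our knowledge, the characterization and the thresholds are new.

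Section 2 gives two examples, and Section 3 defines the models. Section 4 contains the characterization and applies it to linear processes, Markov chains, and instruments with a refractory period. Section 5 treats arbitrary time series instruments, and Section 6 treats Hawkes processes. Most proofs are in the appendix.

## 2. Instrumental Variable Methods

We first recall why the classical ratio needs no assumption on the law of the instrument. We then show that this fails for processes.

**Example 1 (Classical IV).** Let $A=a(Z,U)$ and $B=b(A,U)$ be square integrable, where $Z$ is independent of the confounder $U$ and $a$ is increasing in $Z$. Assume that the slopes of $b$ in its first argument lie in $[\ell,u]$. For fixed $U$, both $B-\ell A$ and $uA-B$ are increasing in $Z$. An increasing function of $Z$ has nonnegative covariance with $Z$, and therefore

$$\ell\le \operatorname{cov}(B,Z)/\operatorname{cov}(A,Z)\le u$$

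whenever the denominator is nonzero.

**Example 2 (Time series IV).** A binary encouragement $Z_t$ is sent with probability $3/4$, except that it is never sent in two consecutive periods. Let

$$X_t^A=Z_{t-1},\qquad X_t^B=X_{t-1}^AX_{t-4}^A .$$

The instrument is randomized, compliance is perfect, and there is no confounding. Adding a treatment never lowers an outcome. Nevertheless, the integrated covariances $C_{AI}=\sum_k\operatorname{cov}(X_0^A,Z_k)$ and $C_{BI}=\sum_k\operatorname{cov}(X_0^B,Z_k)$ satisfy

$$C_{BI}/C_{AI}=-15/32,$$

see Equation (11). Stretches with many encouragements are nearly alternating, and such stretches contain few pairs at distance three. Theorem 11 shows that no example of this kind exists if $3/4$ is replaced by a probability of at most $1/2$.

## 3. Probabilistic Models

### 3.1 Time Series

The instrumental process $Z=(Z_t)_{t\in\mathbb Z}$ is strictly stationary with finite, positive variance. Its state space is $\mathbb R$ or $\{0,1\}$, and the index $I$ refers to this process. Paths are ordered coordinatewise, and *increasing* means nondecreasing. The shift is $(\tau^tz)_j=z_{t+j}$.

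Let $\mathcal L$ be the set of real functions of a path such that

$$|f(z)-f(z')|\le\sum_jL_j|z_j-z_j'|$$

for a summable sequence $L\geq0$. It suffices that $f$ is defined where $\sum_jL_j|z_j|<\infty$, which includes all bounded paths and almost every path of $Z$. We say that $f$ is *local* if it depends on finitely many coordinates. Setting the coordinates outside $[-n,n]$ to zero gives a local function $f_n$ with the same constants, and $f_n(Z)\to f(Z)$ in $L^2$.

**Definition 3 (Regular process).** We say that $Z$ is *regular* if there is a summable sequence $c\geq 0$ such that $|\operatorname{cov}(f(Z),Z_k)|\le\sum_jL_jc_{k-j}$ for all $k$ and all local $f\in\mathcal L$.

This condition ensures that integrated covariances exist. Appendix A verifies it for the processes in Section 4. The inequality extends to all of $\mathcal L$, and we define

$$D(f)=\sum_{k\in\mathbb Z}\operatorname{cov}(f(Z),Z_k).$$

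In particular, $D(z_0)=C_{II}$. The functional $D$ is linear. Stationarity and dominated convergence give

$$D(f\circ\tau^t)=D(f),\qquad |D(f)|\le\|c\|_1\|L\|_1,\qquad D(f_n)\to D(f).\tag{1}$$

### 3.2 Causal Effects

Let $U$ be a stationary process which collects all confounders and noise variables. The potential treatment under an instrument path $z$ is $A_t(z)=\mathsf A(\tau^tz,\tau^tU)$. The potential outcome under a treatment path $a$ is $B_t(a)=\mathsf B(\tau^ta,\tau^tU)$. Both are real-valued, and the functions $\mathsf A$ and $\mathsf B$ are measurable. Feedback from outcome to treatment is absorbed in $A_t(z)$, and self-effects of the outcome are absorbed in $B_t(a)$.

**Definition 4 (Monotone IV model).** We say that these objects form a *monotone IV model* if the following hold.

1. *Independence:* $U$ is independent of $Z$.
2. *Exclusion:* the observed processes are $X_t^A=A_t(Z)$ and $X_t^B=B_t(X^A)$, and they are square integrable.
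3. *Monotonicity:* $z\le z'$ implies $A_t(z)\le A_t(z')$.
4. *Short memory:* $\bar A(z)=E(A_0(z))$ and $\bar B(z)=E(B_0(A(z)))$ belong to $\mathcal L$.

For a regular instrument, independence gives $C_{AI}=D(\bar A)$ and $C_{BI}=D(\bar B)$.

**Definition 5 (Effect bounds).** Summable real sequences $(\ell_j)_{j\geq0}$ and $(u_j)_{j\geq0}$ are *effect bounds* if

$$\sum_j\ell_j(a'_{-j}-a_{-j})\le B_0(a')-B_0(a)\le\sum_ju_j(a'_{-j}-a_{-j})$$

for all treatment paths $a\le a'$ for which the sums converge absolutely.

The effect of a permanent unit increase in treatment then lies between $\sum_j\ell_j$ and $\sum_ju_j$. A causal summary should lie in the same interval. This is a process version of the requirement studied by Blandhol et al. (2022).

## 4. Sign-Preserving Instrumental Processes

We first give the characterization. The subsections then decide which instruments satisfy it.

**Definition 6.** A regular process is *sign-preserving* if $D(f)\geq0$ for every local, increasing $f\in\mathcal L$.

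For a binary path $z$, let $z^+$ and $z^-$ be the paths obtained by setting $z_0$ to $1$ and to $0$.

**Theorem 7.** *Let $Z$ be regular with $C_{II}>0$. The following are equivalent.*

*(a) $Z$ is sign-preserving.*

*(b) In every monotone IV model with $C_{AI}\neq0$, all effect bounds satisfy*

$$\sum_j\ell_j\le \frac{C_{BI}}{C_{AI}}\le\sum_ju_j .\tag{2}$$

*If $Z$ is binary, they are also equivalent to the following.*

*(c) There is a random path $W$, independent of $U$ and with a law that depends only on the law of $Z$, such that every monotone IV model with $C_{AI}\neq0$ satisfies*

$$\frac{C_{BI}}{C_{AI}}=\frac{\sum_tE\big(B_t(A(W^+))-B_t(A(W^-))\big)}{\sum_tE\big(A_t(W^+)-A_t(W^-)\big)} .\tag{3}$$

*If (a) fails, then $C_{BI}/C_{AI}<0$ in an unconfounded model in which $X_t^A=Z_{t-1}$ and $X_t^B$ is an increasing function of finitely many past treatments.*

Equation (3) is a local average treatment effect for processes. We add one encouragement and hold all others fixed. The ratio is the total resulting change in the outcome divided by the total resulting change in the treatment. The law of $W$ need not be that of $Z$. It is an analogue of the zero-bias law of a random variable (Goldstein and Reinert, 1997), and we construct it by a duality argument in the spirit of Strassen (1965).

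**Example 8 (Normalized parameters).** Let $X_t^B=b(X_{t-1}^A,X_{t-1}^B,U_t)$, and define potential outcomes by iterating this equation from the remote past. Assume that the slopes of $b$ lie in $[\ell_A,u_A]\subset[0,\infty)$ in the first argument and in $[\ell_B,u_B]\subset[0,1)$ in the second. By induction, $\ell_A\ell_B^{j-1}$ and $u_Au_B^{j-1}$, $j\geq1$, are effect bounds. In a monotone IV model with a sign-preserving instrument,

$$\frac{\ell_A}{1-\ell_B}\le\frac{C_{BI}}{C_{AI}}\le\frac{u_A}{1-u_B}.$$

When $b$ is linear, both sides equal the normalized parameter of Mogensen (2023).

A process is *associated* if any two increasing functions of it have nonnegative covariance (Esary et al., 1967). Every term of $D(f)$ is then nonnegative, so a regular associated process is sign-preserving. The following results concern instruments for which individual terms can be negative.

### 4.1 Linear Processes

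Let $Z_t=\sum_j\psi_j\varepsilon_{t-j}$, where $\psi$ is absolutely summable and the innovations are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. An autoregression is *stable* if its characteristic polynomial has no roots in the closed unit disc.

**Theorem 9.**

*(i) Every stationary Gaussian process with absolutely summable autocovariances is sign-preserving. For local $f\in\mathcal L$, it satisfies $D(f)=C_{II}\sum_jE(\partial_jf(Z))$.*

*(ii) For every non-Gaussian innovation law, there is a stable autoregression which is not sign-preserving.*

*(iii) A filter $\psi$ with $\sum_j\psi_j\neq0$ gives a sign-preserving process for all innovation laws if and only if its coefficients do not take both signs.*

Part (i) extends the observation of Yitzhaki (1996) that a regression on a Gaussian variable estimates an average derivative. Part (ii) says that no other innovation law offers this protection. By part (iii), an AR(1)-instrument with an arbitrarily small negative coefficient can reverse a sign.

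### 4.2 Markov Chains

Binary instruments behave differently, as they tolerate a fixed amount of negative dependence.

**Theorem 10.** *Let $Z$ be a stationary binary Markov chain with lag-one autocorrelation $\rho\in(-1,1)$.*

*(i) If $\rho\geq-1/2$, or if $P(Z_0=1)=1/2$, then $Z$ is sign-preserving.*

*(ii) For every $\rho\in(-1,-1/2)$, there is such a chain, with positive transition probabilities, which is not sign-preserving.*

### 4.3 Refractory Periods

Let $d\geq1$ and $0<q<1$. The *refractory instrument* is the stationary binary process which cannot fire in the $d$ periods after it has fired, and which otherwise fires with probability $q$. That is,

$$P(Z_t=1\mid Z_s,\ s<t)=qV_t,\qquad V_t=1-Z_{t-1}-\dots-Z_{t-d}.$$

It describes an experiment which enforces a pause between encouragements.

**Theorem 11.** *The refractory instrument is sign-preserving if and only if $q\le1/(d+1)$.*

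Equivalently, the rate $E(Z_0)=q/(1+dq)$ must be at most $1/(2d+1)$. In statistical mechanics, this process is the hard-rod lattice gas, and $D(f)$ is the response of $E(f(Z))$ to an external field. The theorem locates the density at which this response stops being monotone. The standard comparison results for such models use attractive interactions (Holley, 1974; Liggett and Steif, 2006), whereas the interaction here is repulsive.

## 5. Time Series, General Case

One might try to avoid sign reversal by replacing $Z_t$ by its innovation $Z_t-E(Z_t\mid Z_s,\ s<t)$. For autoregressions and for the instruments in Theorems 10 and 11, the innovation is a linear filter of the centered instrument. Both integrated covariances are then multiplied by the same nonzero constant, and the ratio is unchanged. If treatments and outcomes do not depend on future values of the instrument, the ratio based on innovations is the infinite-horizon version of the cumulative multiplier of Ramey and Zubairy (2018). The results of Section 4 therefore also apply to that multiplier.

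A correction is obtained by conditioning on the future as well. Define

$$\eta_k=Z_k-E(Z_k\mid Z_j,\ j\neq k),\qquad \tilde C_{AI}=\sum_kE(X_0^A\eta_k),\qquad \tilde C_{BI}=\sum_kE(X_0^B\eta_k).$$

This is a form of recentering (Borusyak and Hull, 2023) in which the controls are all other values of the instrument. The next result does not require regularity.

**Theorem 12.** *Let $Z$ be any stationary process with finite variance. In every monotone IV model with $\tilde C_{AI}\neq0$, all effect bounds satisfy $\sum_j\ell_j\le\tilde C_{BI}/\tilde C_{AI}\le\sum_ju_j$.*

**Proof.** Let $Z'$ be obtained from $Z$ by resampling coordinate $k$ from its conditional law given the other coordinates. For $f\in\mathcal L$,

$$E(f(Z)\eta_k)=\tfrac12E\big((f(Z)-f(Z'))(Z_k-Z_k')\big).$$

This is at most $L_kE(\eta_0^2)$ in absolute value, and it is nonnegative if $f$ is increasing. The functional $\tilde D(f)=\sum_kE(f(Z)\eta_k)$ therefore satisfies (1), with $E(\eta_0^2)$ in place of $\|c\|_1$, and it is nonnegative on local increasing functions. The proof that (a) implies (b) in Theorem 7 uses only these properties. ∎

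For a Markov instrument, $\eta_k$ is a function of $Z_{k-1},Z_k,Z_{k+1}$ which is known when the design is known. The modified ratio is then a ratio of integrated covariances of observed processes. In Example 2, the conditional variance of $Z_0$ is constant on $\{Z_{-1}=Z_1=0\}$ and zero elsewhere. Using reversibility, we obtain

$$\tilde C_{BI}/\tilde C_{AI}=2P(Z_3=1\mid Z_1=0)=3/8.$$

The correction has a cost, as it gives no information when $Z_0$ is determined by the other coordinates.

## 6. Hawkes Processes

Let $N^I$ be a stationary linear Hawkes process with nonnegative kernel. We let the treatment and the outcome be point processes with nonlinear intensities,

$$\lambda_t^j=\Psi_j(Y_t^j,U_t),\qquad Y_t^j=\sum_{i\in\{I,A,B\}}\int_{(-\infty,t)}\phi_{ji}(t-s)\,dN_s^i,\qquad j\in\{A,B\}.$$

The kernels are nonnegative with finite integrals $\Phi_{ji}$, and $\phi_{BI}=0$. The functions $\Psi_j\geq0$ are continuous and increasing in their first argument. The stationary confounder $U$ is independent of $N^I$ and need not enter additively.

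We use the construction of Brémaud and Massoulié (1996). Let $\Pi^A$ and $\Pi^B$ be independent unit-rate Poisson processes on $\mathbb R\times\mathbb R_+$, independent of $(N^I,U)$. The process $N^j$ has an event at $t$ if $\Pi^j$ has a point $(t,y)$ with $y<\lambda_t^j$. Iterating this rule from empty configurations gives an increasing sequence, and its limit solves the equations. We assume that $N^A(0,1]$, $N^B(0,1]$, and $\int_0^1\Psi_B(0,U_t)\,dt$ have finite variance. The integrated covariances are

$$C_{jI}=\sum_k\operatorname{cov}\big(N^j(0,1],N^I(k,k+1]\big).$$

**Theorem 13.** *Assume that the slopes of $\Psi_B$ in its first argument lie in $[\ell,u]\subset[0,\infty)$ and that $u\Phi_{BB}<1$. If $C_{AI}$ and $C_{BI}$ are finite and $C_{AI}\neq0$, then*

$$\frac{\ell\Phi_{BA}}{1-\ell\Phi_{BB}}\le\frac{C_{BI}}{C_{AI}}\le\frac{u\Phi_{BA}}{1-u\Phi_{BB}} .$$

The case $\ell=u=1$ gives the identification formula of Mogensen (2023).

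## 7. Conclusion

In a linear model, the dynamics of the instrument cancel from the ratio of integrated covariances. In a monotone nonlinear model, they decide whether the ratio is causal. The condition involves only the law of the instrument, so an experimenter can satisfy it by design. When it fails, the two-sided residual provides a causal alternative.

We have not classified all asymmetric binary chains with $\rho<-1/2$. We have also restricted attention to one-dimensional processes and to population quantities. Multivariate instruments, and the loss of precision caused by the two-sided correction, remain to be studied.

## Appendix A. Regularity

Let $f\in\mathcal L$ be local.

*Gaussian processes.* If the autocovariance function $\gamma$ is absolutely summable, the process has a spectral density, and its finite-dimensional laws are nonsingular. Gaussian integration by parts (Stein, 1981) gives

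$$\operatorname{cov}(f(Z),Z_k)=\sum_j\gamma_{k-j}E(\partial_jf(Z)).\tag{4}$$

We can take $c=|\gamma|$.

*Linear processes.* Replacing $\varepsilon_i$ by an independent copy, as in the proof of Theorem 12, gives

$$|\operatorname{cov}(f(Z),\varepsilon_i)|\le\sigma^2\sum_jL_j|\psi_{j-i}|.\tag{5}$$

We can take $c_k=\sigma^2\sum_i|\psi_i\psi_{i+k}|$.

*Finite Markov chains.* Let $Z_t$ be a function of the state of a finite, irreducible, aperiodic chain. Condition on the state at time $k$, and couple the conditioned chain to a stationary one, forward and backward in time. They can be made to differ at time $j$ with probability at most $K\theta^{|j-k|}$, for constants $K$ and $\theta<1$. We can therefore take $c_k$ proportional to $\theta^{|k|}$. This covers Theorem 10. It also covers Theorem 11, where the state is the time since the last event, truncated at $d$.

## Appendix B. Proofs

### Proof of Theorem 7

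*(a) implies (b).* Define

$$g=\bar B-\sum_j\ell_j\,\bar A\circ\tau^{-j}.$$

If $L^A$ and $L^B$ are constants for $\bar A$ and $\bar B$, then $g\in\mathcal L$ with constants $L_i^B+\sum_j|\ell_j|L^A_{i+j}$. By (1), $D(g)=C_{BI}-C_{AI}\sum_j\ell_j$.

Let $z\le z'$ be bounded paths. We have $A(z)\le A(z')$, and the expectations

$$E\big(A_{-j}(z')-A_{-j}(z)\big)=\bar A(\tau^{-j}z')-\bar A(\tau^{-j}z)$$

are bounded uniformly in $j$. The sums in Definition 5 therefore converge absolutely, almost surely and in $L^1$, for $a=A(z)$ and $a'=A(z')$. Taking expectations gives $g(z)\le g(z')$. Every truncation $g_n$ is thus increasing, and $D(g)=\lim_nD(g_n)\geq0$. The same argument applies to $\sum_ju_j\bar A\circ\tau^{-j}-\bar B$ and to $\bar A$. Hence $C_{AI}>0$, and (2) follows.

*Each of (b) and (c) implies (a).* Let $f\in\mathcal L$ be local and increasing. After a shift, it depends only on negative times. Put $A_t(z)=z_{t-1}$ and $B_t(a)=f(\tau^ta)$. This is a monotone IV model with effect bounds $\ell_j=0$ and $u_j=L_{-j}$, and its ratio is $D(f)/C_{II}$. Both (2) and (3) force this to be nonnegative. The same model proves the last statement of the theorem.

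*(a) implies (c).* For local $f$, define the continuous function

$$Tf(z)=\sum_t\big(f(\tau^tz^+)-f(\tau^tz^-)\big)$$

on the compact space $\{0,1\}^{\mathbb Z}$. We claim that $Tf\geq0$ implies $D(f)\geq0$.

Assume that $f$ depends on the coordinates in $[-m,m]$, and let $F_n=\sum_{|t|\le n}f\circ\tau^t$ for $n>m$. Raising coordinate $i$ from $0$ to $1$ changes $F_n$ by $Tf(\tau^iz)\geq0$ if $|i|\le n-m$, and by zero if $|i|>n+m$. For each of the remaining $4m$ coordinates, the change is at least $-M$, where $M=2(2m+1)\|f\|_\infty$. The function

$$F_n+M\sum_{n-m<|i|\le n+m}z_i$$

is therefore increasing, and $(2n+1)D(f)+4mMC_{II}\geq0$. Letting $n\to\infty$ proves the claim.

Applying the claim to $\pm f$ shows that $Tf\mapsto D(f)/C_{II}$ is well defined. It is a positive linear functional on a subspace containing the constant $T(z_0)=1$, and its value at this constant is one. It thus has norm one. By the Hahn–Banach and Riesz theorems, it is integration against a probability measure. Let $W$ have this law, so that

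$$D(f)=C_{II}\sum_tE\big(f(\tau^tW^+)-f(\tau^tW^-)\big).$$

The $t$'th term is bounded by $L_{-t}$, and the identity extends to all $f\in\mathcal L$ by truncation. Finally, $\bar A(\tau^tz)=E(A_t(z))$ and $\bar B(\tau^tz)=E(B_t(A(z)))$. This gives (3). ∎

### Proof of Theorem 9

Part (i) follows by summing (4) over $k$, since $C_{II}=\sum_k\gamma_k\geq0$.

For a linear process and local $f\in\mathcal L$,

$$D(f)=\Big(\sum_j\psi_j\Big)G(\psi,f),\qquad G(\psi,f)=\sum_i\operatorname{cov}(f(Z),\varepsilon_i).\tag{6}$$

The map $\psi\mapsto G(\psi,f)$ is continuous on $\ell^1$. Indeed, each term is continuous, and (5) makes the tails uniformly small along a convergent sequence of filters.

*Part (ii).* For $0<\theta<1$, consider

$$Z_t+\theta Z_{t-1}+\dots+\theta^pZ_{t-p}=\varepsilon_t .$$

This autoregression is stable. Its filter has generating function $(1-\theta x)/(1-(\theta x)^{p+1})$ and a positive sum. Letting $p\to\infty$ and then $\theta\to1$, these filters converge in $\ell^1$ to the difference filter $\psi^*=(1,-1)$.

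Assume that all these autoregressions are sign-preserving. By (6) and continuity, $G(\psi^*,f)\geq0$ for every local increasing $f\in\mathcal L$. We also have $G(\psi^*,z_j)=0$. If $h$ is a Lipschitz function on $\mathbb R^2$, then $M(z_1+z_2)\pm h(z_1,z_2)$ are increasing for large $M$. Thus $G(\psi^*,h)=0$, that is,

$$E\big((\varepsilon_0+\varepsilon_1+\varepsilon_2)\,h(\varepsilon_1-\varepsilon_0,\varepsilon_2-\varepsilon_1)\big)=0.$$

This is the regression property of Kagan et al. (1965), and we include the short argument that it forces normality. Let $\chi$ be the characteristic function of $\varepsilon_0$, and put $\xi=\chi'/\chi$ near zero. Taking the real and imaginary parts of $h(x,y)=e^{i(wy-vx)}$ gives

$$\xi(v)+\xi(w)+\xi(-v-w)=0$$

for small $v$ and $w$. The function $\xi$ is continuously differentiable, and differentiation in $v$ shows that $\xi'$ is constant near zero. Hence $\chi(v)=e^{-\sigma^2v^2/2}$ near zero. The innovation then has all the moments of a Gaussian variable, and it is Gaussian.

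*Part (iii).* Changing the signs of both $\psi$ and $\varepsilon$, we may assume that $\sum_j\psi_j>0$. If $\psi\geq0$, then an increasing function of $Z$ is increasing in each $\varepsilon_i$, and every term of $G(\psi,f)$ is nonnegative.

Assume instead that some coefficient is negative. Let $\varepsilon_t=\zeta_t-\kappa$, where the $\zeta_t$ are i.i.d. Bernoulli with mean $\kappa$. Put $Y=\sum_j\psi_j\zeta_{-j}$ and $f(Z)=\min(Y,0)$, which is an increasing Lipschitz function of $Z_0$. With $Y_j=Y-\psi_j\zeta_{-j}$,

$$\frac{G(\psi,f)}{\kappa(1-\kappa)}=\sum_jE\big(\min(Y_j+\psi_j,0)-\min(Y_j,0)\big).$$

The $j$'th term is bounded by $|\psi_j|$, and $E|Y_j|\le\kappa\|\psi\|_1$. As $\kappa\to0$, the sum tends to $\sum_j\min(\psi_j,0)<0$. ∎

### Notation for Theorems 10 and 11

Fix a local increasing $f$. For a binary sequence $x$ indexed by the times before $t$, let $m(x)$ be the expectation of $f$ when the past is set to $x$ and the process is continued by its transition rule. We write $xy$ for concatenation, and we define $\Delta_t(x)=m(x1)-m(x0)$. Without an argument, $\Delta_t$ is evaluated at the past of $Z$.

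Let $\varepsilon_t=Z_t-E(Z_t\mid Z_s,\ s<t)$. Conditioning first on the path through $t$, and then on the path before $t$, gives

$$E(f(Z)\varepsilon_t)=E\big(\operatorname{var}(Z_t\mid Z_s,\ s<t)\,\Delta_t\big).\tag{7}$$

The variables $\Delta_t$ vanish for large $t$. They decay geometrically as $t\to-\infty$ by the coupling in Appendix A. All sums over $t$ below therefore converge absolutely.

### Proof of Theorem 10

Let $p_i=P(Z_1=1\mid Z_0=i)$ and $v_i=p_i(1-p_i)$, so that $\rho=p_1-p_0$. The innovation is the centered version of $Z_t-\rho Z_{t-1}$, and (7) gives

$$(1-\rho)D(f)=\sum_tE(v_{Z_{t-1}}\Delta_t).\tag{8}$$

We have

$$\Delta_t(x)=(1-p_1)m(x10)+p_1m(x11)-(1-p_0)m(x00)-p_0m(x01).$$

The pasts $x1y$ and $x0y$ are ordered and have the same law for the future, so $m(x1y)\geq m(x0y)$. We use this once to replace the last two values of $m$ and once to replace the first two. This gives

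$$\Delta_t(x)\geq\rho\,\Delta_{t+1}(xy)\qquad\text{for both }y=0\text{ and }y=1.\tag{9}$$

If $\rho\geq0$, backward induction shows that $\Delta_t\geq0$, and $D(f)\geq0$.

Let $\rho=-r<0$. We show that the negative part of each term in (8) is at most the positive part of the next term. By (9), the negative and positive parts of $\Delta$ satisfy $\Delta_t^-\le r\Delta_{t+1}^+$, whatever the value of $Z_t$. With $\bar v_i=p_iv_1+(1-p_i)v_0$, it follows that

$$E(v_{Z_t}\Delta_{t+1}^+)\geq r^{-1}E(\bar v_{Z_{t-1}}\Delta_t^-).$$

It therefore suffices that $\bar v_i\geq rv_i$ for $i=0,1$. If $P(Z_0=1)=1/2$, then $p_0+p_1=1$ and $v_0=v_1$, so the inequality holds. In general, $p_0=p_1+r$ gives

$$\bar v_0=p_0\big(p_1(1-p_1)+(1-p_0)^2\big)\geq v_0(p_1+1-p_0)=(1-r)v_0,$$

$$\bar v_1=(1-p_1)\big(p_1^2+p_0(1-p_0)\big)\geq v_1(p_1+1-p_0)=(1-r)v_1 .$$

This is sufficient when $r\le1/2$, which proves (i).

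For (ii), let $r=-\rho>1/2$. The chain with $(p_0,p_1)=(r,0)$ is the refractory instrument with $d=1$ and $q=r$. Theorem 11 gives a local increasing $f$ with $D(f)<0$. For the chains $(p_0,p_1)=(r+\kappa,\kappa)$, each term of $D(f)$ is continuous in $\kappa$, and the terms decay geometrically at the common rate $r$. Hence $D(f)<0$ for small $\kappa>0$. ∎

### Proof of Theorem 11

Put $\bar q=1-q$. The innovation $\varepsilon_t=Z_t-qV_t$ is the centered version of $Z_t+q(Z_{t-1}+\dots+Z_{t-d})$. By (7),

$$(1+dq)D(f)=\sum_tE(f(Z)\varepsilon_t)=q\bar q\sum_tE(V_t\Delta_t),\tag{10}$$

where $\Delta_t$ is only needed when $V_t=1$.

*Necessity.* Let $f=\prod_{i=0}^nz_{i(2d+1)}$. After an event at time $0$, an event at time $2d+1$ is possible only if there is no event in between. It has conditional probability $Q=q\bar q^{\,d}$. On $\{f(Z)=1\}$, the path on $[0,n(2d+1)]$ is therefore fixed, and the innovations at times $1,\dots,n(2d+1)$ sum to $n(1-(d+1)q)$.

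Later innovations are uncorrelated with $f(Z)$. For $t\le0$, the renewal property gives $E(f(Z)\varepsilon_t)=Q^nE(Z_0\varepsilon_t)$, and these terms sum to $Q^n(1+dq)C_{II}$. Hence

$$(1+dq)D(f)=Q^n\Big((1+dq)C_{II}+nE(Z_0)\big(1-(d+1)q\big)\Big).$$

The innovations are uncorrelated, so $(1+dq)^2C_{II}=E(\varepsilon_0^2)=\bar qE(Z_0)$. We obtain

$$\frac{D(f)}{C_{II}}=Q^n\left(1+n\,\frac{(1+dq)\big(1-(d+1)q\big)}{\bar q}\right).\tag{11}$$

This is negative for large $n$ if $q>1/(d+1)$. Taking $d=n=1$ and $q=3/4$ gives the value in Example 2.

*Sufficiency.* Let $q\le1/(d+1)$, and let $f$ be local and increasing. We group the terms of (10) by the time $s$ of the last event before $t$. On $\{Z_s=1\}$, let $x$ be the path through time $s+d$, which ends with $d$ zeros. Define

$$e_n=m(x0^n1)-m(x0^{n+1}),\qquad n\geq0,$$

where $0^n$ denotes $n$ zeros. The path $x$ is followed by $0^n$ with probability $\bar q^{\,n}$, so

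$$\sum_tE(V_t\Delta_t)=\sum_sE\Big(Z_s\sum_{n\geq0}\bar q^{\,n}e_n\Big).$$

We show that every inner sum is nonnegative. It has finitely many nonzero terms because $f$ is local.

The pasts $x0^n10^d$ and $x0^{n+d+1}$ are ordered and have the same law for the future. Thus

$$m(x0^n1)=m(x0^n10^d)\geq m(x0^{n+d+1}).$$

We also have $m(x0^i)=m(x0^{i+1})+qe_i$. Using this for $i=n+1,\dots,n+d$ gives

$$e_n+q(e_{n+1}+\dots+e_{n+d})\geq0.\tag{12}$$

Define $h_n=0$ for $n<0$, and define $h_n$ for $n\geq0$ recursively by

$$h_n+q(h_{n-1}+\dots+h_{n-d})=\bar q^{\,n}.\tag{13}$$

Then

$$\sum_{n\geq0}\bar q^{\,n}e_n=\sum_{n\geq0}h_n\big(e_n+q(e_{n+1}+\dots+e_{n+d})\big).$$

By (12), it remains to prove that $h\geq0$. This reduction was suggested by the potential inequality in the embedding theorem of Rost (1971), though we do not use that theorem.

Put $H_n=h_n/\bar q^{\,n}$ and $w_j=q\bar q^{-j}$. Equation (13) and its first difference become

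$$H_n+\sum_{j=1}^dw_jH_{n-j}=1\quad(n\geq0),\qquad H_n-H_{n-1}=q\bar q^{-d-1}H_{n-d-1}-q/\bar q\quad(n\geq1).$$

The second equation gives $H_n=1-nq/\bar q$ for $0\le n\le d$. These values are nonnegative because $dq\le\bar q$.

Let $n>d$, and assume that all earlier values are nonnegative. The second equation shows that each increment at times $1,\dots,n$ is at least $-q/\bar q$. Hence $H_{n-j}\le H_n+jq/\bar q$ for $1\le j\le d$, and the first equation gives

$$\Big(1+\sum_jw_j\Big)H_n\geq1-\frac q{\bar q}\sum_jjw_j .$$

For $n=d$, the same computation holds with equality. Therefore $H_n\geq H_d\geq0$, which completes the induction. ∎

### Proof of Theorem 13

We use the Harris–FKG inequality: square-integrable increasing functions of a Poisson process have nonnegative covariance (Last and Penrose, 2017, Theorem 20.4). The process $N^I$ is the superposition of a Poisson process of clusters, and it is increasing in that process. Let $F$ be a square-integrable variable which is increasing in $N^I$ for fixed $(U,\Pi^A,\Pi^B)$. Conditioning on the latter gives $\operatorname{cov}(F,N^I(J))\geq0$ for every bounded Borel set $J$. These covariances define a measure in $J$, and we let $D(F)\in[0,\infty]$ be its total mass. The map $D$ is additive and invariant under time shifts.

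Each step in the construction of $N^A$ and $N^B$ is increasing in $N^I$, and so is the limit. For $i\in\{A,B\}$, the set function $K\mapsto D(N^i(K))$ is thus a translation-invariant measure. It equals $C_{iI}$ times Lebesgue measure.

Put $\bar Y=\int_0^1Y_t^B\,dt$ and $\bar\lambda=\int_0^1\lambda_t^B\,dt$. We have

$$\bar Y=\sum_{i\in\{A,B\}}\int g_i\,dN^i,\qquad g_i(s)=\int_0^1\phi_{Bi}(t-s)\,dt,$$

where the kernels are zero at negative arguments. Here $\int g_i=\Phi_{Bi}$ and $\sum_k\sup_{(k,k+1]}g_i\le2\Phi_{Bi}$. By Minkowski's inequality, $\bar Y$ is square integrable. So is $\bar\lambda\le\int_0^1\Psi_B(0,U_t)\,dt+u\bar Y$. Tonelli's theorem gives

$$D(\bar Y)=\Phi_{BA}C_{AI}+\Phi_{BB}C_{BI}.$$

The intensity $\lambda^B$ is predictable for the filtration generated by the entire paths of $N^I$ and $U$ and the past of $(\Pi^A,\Pi^B)$. The process $\Pi^B$ remains Poisson in this filtration. Hence $E(N^B(0,1]-\bar\lambda\mid N^I)=0$, and $C_{BI}=D(\bar\lambda)$.

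The slope bounds imply that $\bar\lambda-\ell\bar Y$ and $u\bar Y-\bar\lambda$ are increasing in $N^I$. Therefore

$$\ell\,(\Phi_{BA}C_{AI}+\Phi_{BB}C_{BI})\le C_{BI}\le u\,(\Phi_{BA}C_{AI}+\Phi_{BB}C_{BI}).$$

Since $C_{AI}>0$ and $\ell\Phi_{BB}\le u\Phi_{BB}<1$, rearranging gives the result. ∎
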